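# Mapping Network States with Many Independent Seeds and an Unknown Failure Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A large network usually suffers from several incidents at once, and only some of the resulting failures are reported. We study how to infer the remaining failures when the failure model is itself unknown. Each incident draws a seed independently, and each seed fails nodes independently with arbitrary probabilities. The number of incidents is either Poisson, or fixed and known. The only training data are independent past sets of probes, sampled at a known rate.

For any fixed $\varepsilon,\delta>0$, we give a polynomial time algorithm, MultiMap, with the following guarantee. Let $n$ be a sufficiently large bound on the numbers of nodes and seeds, and suppose that there are on average at least $n^\delta$ probes per incident. Then the expected number of misclassified nodes exceeds that of an oracle *which knows both the model and the active seeds* by at most an $\varepsilon$ fraction of the expected number of failures. No separation, rank, anchor or geometric condition is needed. The guarantee survives adversarial corruption of a small constant fraction of the current probes. The number of probes is optimal up to the factor $n^\delta$, even among algorithms which are given the model.

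## 1 Introduction

The operator of a road network or a power grid rarely sees its full state. Reports arrive from some of the failed locations, and the rest must be inferred from the way failures tend to occur together. Adhikari, Rangudu, Prakash and Vullikanti [1] formalized this task for geographically correlated failures [2]. In their model one seed $s$ is drawn, every node $v$ fails with probability $F(v\mid s)$, and every failure is reported with probability $\gamma$. Given the model, their algorithm minimizes a Minimum Description Length (MDL) cost up to an additive $\log n$.

Three questions remain. The first is whether the resulting map is *correct*: a bound on the MDL cost does not bound the number of misclassified nodes. The second is how to handle *many seeds*, since a city at rush hour has many unrelated jams, and enumerating $\ell$ seeds takes time $n^{\ell}$. The third is *where the model comes from*. In [1], $F$ is replaced by pairwise co-failure frequencies from a log. But a log does not say which incident caused which failure, and it is as incomplete as the current reports.

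Together these questions ask for unsupervised learning and inference in a noisy-OR model. Known learning algorithms for such models need a known structure, anchor nodes or random-like weights [3, 12, 13, 16]. We show that the missing failures can be mapped without any such condition. Our contributions are as follows.

1. We present MultiMap, which learns from past probe sets alone and runs in time polynomial in $n/\gamma$ for fixed $\varepsilon,\delta$. Let $I$ be the failure set, let $\ell$ be the expected number of independent incidents, and let $\beta$ be the expected number of adversarial errors in the current probes. Theorem 3.1 shows that the output $\hat I$ satisfies
$$\mathbb E|\hat I\triangle I|\le \mathrm{OPT}+\varepsilon\,\mathbb E|I|+O_{\varepsilon,\delta}\!\left(\frac{n^\delta\ell+\beta}{\gamma}\right),$$
where OPT is the error of an oracle which knows the model and the active seeds. The probabilities $F$ are arbitrary. The dependence on $\beta$ addresses the question about observation errors raised in [1].

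2. We show that terms of order $\ell/\gamma$ and $\beta/\gamma$ are unavoidable, even with a known model and unlimited computation (Theorem 4.1).

The results are theoretical. The exponent in the running time depends on $\varepsilon$ and $\delta$, and it is large.

Section 2 defines the problem, and Section 3 gives the algorithm and its analysis. Section 4 proves the lower bounds. Related work and conclusions follow in Sections 5 and 6.

## 2 Our Problem Formulation

We have a set $V$ of nodes and a set $\mathcal S$ of possible seeds. The algorithm knows $V$ and an integer $n\ge\max\{|V|,|\mathcal S|,2\}$. There may be many more seeds than nodes. As in [1], the topology matters only through the failure probabilities.

**2.1 Failure Model** An *incident* draws a seed $s$ from a distribution $p$. It then fails each node $v$ independently with probability $F_s(v)=F(v\mid s)$. We call the set of nodes it fails its *footprint*.

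A network state results from $K$ independent incidents, with seeds $s_1,\dots,s_K$, and the failure set $I$ is the union of their footprints. Seeds may repeat. We allow two cases:

- $K$ is Poisson with an unknown mean $\ell\ge1$.
- $K$ equals a known integer $\ell\ge1$. The model of [1] is the case $K=1$.

Write $\lambda_s=\ell\,p(s)$ and $\mu=\mathbb E|I|$. In both cases, every function $a:\mathcal S\to\mathbb R$ satisfies
$$\mathbb E\sum_i a(s_i)=\sum_s\lambda_sa(s),\qquad \operatorname{Var}\sum_i a(s_i)\le\sum_s\lambda_sa(s)^2. \tag{2.1}$$
Given the seeds, the nodes fail independently, with probabilities
$$f_v=1-\prod_i\big(1-F_{s_i}(v)\big).$$

**2.2 Probes** Each node of $I$ enters the probe set $\mathcal Q$ independently, with a known probability $\gamma\in(0,1]$. The *history* consists of independent copies of $\mathcal Q$, with no labels.

For the current state, which is independent of the history, the algorithm receives a set $\tilde{\mathcal Q}$ chosen by an adversary. The adversary may see the model, the history, the seeds, $I$ and $\mathcal Q$. It does not see coins tossed by the algorithm afterwards. Conditionally on the history, let $\beta=\mathbb E|\tilde{\mathcal Q}\triangle\mathcal Q|$. The algorithm need not know $\beta$.

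**2.3 Oracle Cost** Consider an oracle which knows the model, the seeds and $\mathcal Q$. Given the seeds, node $v$ is failed but unreported with probability $(1-\gamma)f_v$, and it is working with probability $1-f_v$. Hence the best map is $\mathcal Q\cup\{v:f_v>\tau\}$, where $\tau=1/(2-\gamma)$. Its expected error is
$$\mathrm{OPT}=\mathbb E\sum_v\min\{(1-\gamma)f_v,\;1-f_v\}.$$
No rule based on $\mathcal Q$ and the history has smaller expected error.

**2.4 Our Formal Problem**

MultiStateInf: *Given the history and the current probes $\tilde{\mathcal Q}$, but neither $p$ nor $F$, output a set $\hat I$ for which $\mathbb E|\hat I\triangle I|-\mathrm{OPT}$ is small compared with $\mu$.*

## 3 Proposed Methods

Our method does not try to recover the seeds. It learns a convex *model cost* under which the effect of a true seed is cheap, while fitting the sampling noise is expensive. There are four steps.

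1. CoFail computes the rate at which a few given nodes are failed by the same incident.
2. Localize finds regions which cover the large seeds and are not much bigger than them.
3. The rates inside these regions define the model cost.
4. MultiMap minimizes a data cost plus the model cost.

Fix $\varepsilon,\delta\in(0,1)$. Let $\xi\in(0,1/6]$ be a constant depending only on $\varepsilon$, which is chosen at the end of the proof of Theorem 3.1. Set
$$L=\ln(1/\xi),\quad d=\lceil1/\xi\rceil,\quad H=\sum_{q=1}^d\frac1q=O(L),\quad\Theta=\xi^{-1/4},\quad \eta=\varepsilon/12,$$
$$\delta_0=\delta/5,\quad j=\lceil2/\delta_0\rceil,\quad r=\lceil(j+1)/\delta_0\rceil,\quad t=2\lceil(r+d+1)/\delta_0\rceil .$$
The letter $C$ denotes constants which depend only on $\varepsilon,\delta$ and may change from line to line. Constants in $O(\cdot)$ are absolute. Products and functions of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Running times count real arithmetic operations.

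### 3.1 Algorithm CoFail

For a nonempty set $T$ of nodes, let
$$\kappa(T)=\sum_s\lambda_s\prod_{v\in T}F_s(v),\qquad z_v=\kappa(\{v\}).$$
Thus $\kappa(T)$ is the expected number of incidents whose footprint contains all of $T$. When $K=1$, the ratio $\kappa(\{u,v\})/\kappa(\{u\})$ is the pairwise statistic used in [1]. We need larger sets, and we must remove coincidences between different incidents.

**Algorithm 1** CoFail($\zeta$)

1. For each $T\subseteq V$ with $|T|\le t$, estimate $P(T)=\Pr(I\cap T=\emptyset)$ by the average over the history of $\prod_{v\in T}(1-\mathbf 1[v\in\mathcal Q]/\gamma)$. Clip the average to $[0,1]$ and call it $\hat P(T)$.
2. Let $U=\{v:\hat P(\{v\})\ge2\xi\}$.
3. For $T\subseteq U$, let $\hat\nu(T)=-\ln\hat P(T)$ if $K$ is Poisson, and $\hat\nu(T)=\ell(1-\hat P(T)^{1/\ell})$ if $K=\ell$.
4. Return $U$ and $\hat\kappa(T)=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|+1}\hat\nu(T')$.

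**Lemma 3.1.** *Let $\zeta\in(0,1)$. Given a history of size $(n/(\gamma\zeta))^C$, the following hold with probability at least $1-1/n$.*

*(a) We have $z_v\le L$ for $v\in U$, and $\Pr(v\notin I)\le3\xi$ for $v\notin U$.*

*(b) The sum $Z=\sum_{v\in U}z_v$ is at most $(1+L)\mu$.*

*(c) We have $|\hat\kappa(T)-\kappa(T)|\le\zeta$ for all nonempty $T\subseteq U$ with $|T|\le t$.*

*Proof.* Given $I$, the product in line 1 has mean $\mathbf 1[I\cap T=\emptyset]$. Its absolute value is at most $\gamma^{-t}$. By Hoeffding's inequality and a union bound, all the $P(T)$ can be estimated within any $\zeta'\le\xi$ from $(n/(\gamma\zeta'))^C$ samples, with the stated probability.

Let $\nu(T)=\sum_s\lambda_s\big(1-\prod_{v\in T}(1-F_s(v))\big)$. Then $P(T)=e^{-\nu(T)}$ in the Poisson case, and $P(T)=(1-\nu(T)/\ell)^\ell$ in the other case. In both cases, $\xi\le P(\{v\})\le e^{-z_v}$ for $v\in U$, and $P(\{v\})\le3\xi$ for $v\notin U$. This proves (a). Part (b) follows from $\Pr(v\in I)\ge1-e^{-z_v}\ge z_v/(1+L)$ on $U$.

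For (c), inclusion-exclusion shows that line 4 applied to $\nu$ gives exactly $\kappa$. So it suffices to estimate $\nu$ within $2^{-t}\zeta$. By (a), $\nu(T)\le tL$.

If $K$ is Poisson or $\ell\ge2tL$, then $P(T)\ge e^{-2tL}$. The map in line 3 has derivative at most $1/P$ in absolute value, so $\zeta'=\zeta/C$ suffices. Otherwise $K=\ell<2tL$, and $|\hat\nu-\nu|\le\ell|\hat P-P|^{1/\ell}$. Then $\zeta'=(\zeta/C)^{2tL}$ suffices. ∎

We take $\zeta=\gamma n^{-t}/C_2$ for a sufficiently large constant $C_2$. From now on we fix a history for which Lemma 3.1 holds. Unless stated otherwise, vectors indexed by nodes are restricted to $U$. In particular,
$$z=\sum_s\lambda_sF_s,\qquad Z=\sum_s\lambda_s\|F_s\|_1 .$$
We write $\hat z_v=\hat\kappa(\{v\})$.

These rates do not determine the model. For example, a uniformly random even subset of $t+1$ nodes has the same rates up to order $t$ as one seed which fails each of these nodes with probability $1/2$.

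### 3.2 Algorithm Localize

Footprints may have very different sizes, and a small one may be buried under many large ones. To charge a small seed a small cost, we need a small region which contains most of it.

We use matrices indexed by the $r$-element subsets of $U$. Let $M(T,T')=\kappa(T\cup T')$, and let $\hat M$ be its estimate. Put $M'=\hat M+2\,\mathrm{Id}$. Since $n^r\zeta\le1$,
$$M+\mathrm{Id}\preceq M'\preceq M+3\,\mathrm{Id}. \tag{3.1}$$
The main idea is that $M$ has low rank, apart from a term supported on pairs of sets with a large intersection. Such pairs are rare inside a large footprint.

Let $\mathcal K$ be the convex set of positive semidefinite matrices $X$ with entries in $[0,L+3]$ and with $X(T,T')=0$ whenever $|T\cap T'|<j$. Let $R=n^{j+1}$. For a symmetric matrix $Y$, let $Y_+$ be obtained by replacing its negative eigenvalues by zero.

**Algorithm 2** Localize

1. Set $\mathcal B=\{U\}$. If $|U|<r$, return $\mathcal B$.
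2. For each $m=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, perform lines 3–6.
3. Set $\alpha=m^{r-j/2}/n$ and $b=m(8\,r!\,R)^{1/r}/\xi^2$.
4. Let $Y(X)=\mathrm{Id}-\alpha M'^{-1}-X/\alpha$. Find $X\in\mathcal K$ which minimizes $\operatorname{tr}Y(X)_+$ up to an additive 1. Set $\Pi=Y(X)_+$.
5. Set $\omega(T)=\Pi(T,T)$ for $|T|=r$, and $\omega(T)=\sum_{v\in U\setminus T}\omega(T\cup\{v\})$ for $|T|<r$.
6. For each $T\subseteq U$ with $|T|<r$, add to $\mathcal B$ the region
$$B_T=T\cup\{v\in U\setminus T:\ \omega(T\cup\{v\})>\omega(T)/b\}.$$
7. Return $\mathcal B$.

**Lemma 3.2.** *We have $|\mathcal B|\le2n^{r+1}$. There is a constant $C$ such that every seed with $\lambda_s\ge n^{-2}$ and $\|F_s\|_1\ge Cn^{\delta_0}$ has a region $B_s\in\mathcal B$ with*
$$|B_s|\le Cn^{\delta_0}\|F_s\|_1,\qquad\|F_s\mathbf 1_{U\setminus B_s}\|^2\le3\xi\|F_s\|_1 .$$

*Proof.* There are at most $n$ values of $m$ and at most $n^r$ sets $T$ in line 6. This gives the bound on $|\mathcal B|$.

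*The trace of $\Pi$ is small.* For a seed $s$ and a set $D$, define the vector
$$x_{s,D}(T)=\mathbf 1[D\subseteq T]\prod_{v\in D}\sqrt{F_s(v)(1-F_s(v))}\prod_{v\in T\setminus D}F_s(v).$$
Expanding $F=F^2+F(1-F)$ at each node of $T\cap T'$ gives
$$M=\sum_s\lambda_s\sum_Dx_{s,D}\,x_{s,D}^\top. \tag{3.2}$$
Write $M=M_0+M_1$, where $M_0$ collects the terms with $|D|<j$. Then $M_0$ has rank at most $R$. The matrix $M_1$ is positive semidefinite and vanishes where $|T\cap T'|<j$. Its entries lie between $0$ and those of $M$, which are at most $L$. Hence $X_0=M_1+3\,\mathrm{Id}$ belongs to $\mathcal K$.

Since $\alpha M'^{-1}+M'/\alpha\succeq2\,\mathrm{Id}$, inequality (3.1) gives
$$Y(X_0)\preceq-\mathrm{Id}+(M'-X_0)/\alpha\preceq-\mathrm{Id}+M_0/\alpha .$$
So $Y(X_0)$ has at most $R$ positive eigenvalues. Also, $Y(X)\preceq\mathrm{Id}$ for every $X\in\mathcal K$. The matrix computed in line 4 therefore satisfies
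$$0\preceq\Pi\preceq\mathrm{Id},\qquad\operatorname{tr}\Pi\le R+1\le2R .$$

*The matrix $\Pi$ nearly fixes the seed.* Fix $s$ as in the statement, and take the value of $m$ with $\|F_s\|_1\le m<2\|F_s\|_1$. Let $x=x_{s,\emptyset}$, so that $\|x\|^2\le m^r$. By (3.1) and (3.2), $\lambda_sxx^\top\preceq M'$. This implies $x^\top M'^{-1}x\le1/\lambda_s\le n^2$. For any $X\in\mathcal K$,
$$x^\top Xx\le(L+3)\sum_{|D|=j}\Big(\sum_{T\supseteq D}x(T)\Big)^2\le(L+3)\,m^{2(r-j)}\sum_{|D|=j}\prod_{v\in D}F_s(v)^2\le(L+3)\,m^{2r-j}.$$
Since $(\mathrm{Id}-\Pi)^2\preceq\mathrm{Id}-\Pi\preceq\alpha M'^{-1}+X/\alpha$, we obtain
$$\|x-\Pi x\|^2\le(L+4)\,n\,m^{r-j/2}. \tag{3.3}$$

*Some region covers the seed.* Let $A=\{v\in U:F_s(v)\ge\xi\}$. Suppose that every region $B_T$ built for this $m$ misses more than $\xi m$ nodes of $A$. Choose $v_1,\dots,v_r$ in turn, with $v_i\in A\setminus B_{\{v_1,\dots,v_{i-1}\}}$. These nodes are distinct, so the choices produce at least $(\xi m)^r/r!$ different sets $T\subseteq A$.

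Each choice reduces $\omega$ by a factor of at least $b$, and $\omega(\emptyset)=r!\operatorname{tr}\Pi$. So each of these sets satisfies
$$\Pi(T,T)\le\frac{2\,r!\,R}{b^r}=\frac{\xi^{2r}}{4m^r}.$$
By Cauchy-Schwarz, $|(\Pi x)(T)|\le\sqrt{\Pi(T,T)}\,\|x\|\le\xi^r/2$. On the other hand, $x(T)\ge\xi^r$. Therefore
$$\|x-\Pi x\|^2\ge\frac{\xi^{3r}m^r}{4\,r!}.$$
This contradicts (3.3) once $m\ge Cn^{2/j}$, which holds because $2/j\le\delta_0$.

Hence some region $B_s$ misses at most $\xi m$ nodes of $A$. It satisfies
$$\|F_s\mathbf 1_{U\setminus B_s}\|^2\le\xi m+\xi\|F_s\|_1\le3\xi\|F_s\|_1 .$$
By the definition of $\omega$, its size is at most $b+r$. This is at most $Cn^{\delta_0}\|F_s\|_1$, because $R^{1/r}\le n^{\delta_0}$. ∎

### 3.3 Model Cost

For $B\in\mathcal B$ and $g\in\mathbb R^U$, define
$$\Phi_B(g)=\|g\mathbf 1_B\|^t+\sum_{q=1}^d\ \sum_{(v_1,\dots,v_t)\in B^t}\hat\kappa(\{v_1,\dots,v_t\})^q\,g_{v_1}\cdots g_{v_t},$$
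$$\mathcal N(g)=\max_{B\in\mathcal B}\frac{\Phi_B(g)^{1/t}}{\sqrt{|B|+1/\gamma}},\qquad\mathcal N^*(a)=\max_{\mathcal N(g)\le1}\langle a,g\rangle .$$
The dual norm $\mathcal N^*$ is our model cost. The powers $q>1$ are needed because incidents combine additively in $-\ln(1-F_s)=\sum_qF_s^q/q$.

Let $y=\mathbf 1_{\mathcal Q}/\gamma$. Given the seeds, $y$ is an unbiased estimate of $f$.

**Lemma 3.3.** *(a) The function $\mathcal N$ is a norm, and $\|g\|/(2\sqrt{n+1/\gamma})\le\mathcal N(g)\le C\sqrt n\,\|g\|$.*

*(b) If $\lambda_s\ge n^{-2}$, $B\in\mathcal B$ and $1\le q\le d$, then $\mathcal N^*(F_s^q\mathbf 1_B)\le n^{\delta_0}\sqrt{|B|+1/\gamma}$.*

*(c) There is a constant $C_0$ such that $\rho=C_0n^{\delta_0}/\sqrt\gamma$ satisfies $\Pr(\mathcal N(y-f)>\rho)\le1/n$.*

*Proof.* For nonempty $J\subseteq U$, let $\Lambda(J)$ be the expected number of incidents whose footprint meets $U$ exactly in $J$. The measure $\Lambda$ has total mass at most $Z\le Ln$, and $\kappa(T)=\Lambda\{J:J\supseteq T\}$. With $\kappa$ in place of $\hat\kappa$, the double sum in $\Phi_B$ becomes
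$$\Phi_B^0(g)=\sum_{q=1}^d\int\big\langle\mathbf 1_{B\cap J_1\cap\dots\cap J_q},g\big\rangle^t\,d\Lambda(J_1)\cdots d\Lambda(J_q). \tag{3.4}$$
This function is nonnegative and convex, since $t$ is even.

The estimation error adds a form of degree $t$ on $\mathbb R^B$. Its symmetric coefficient tensor has Frobenius norm at most $n^{t/2}d^2(L+1)^d\zeta\le1/t$. Its second derivative in any unit direction of $\mathbb R^B$ is therefore at least $-(t-1)\|g\mathbf 1_B\|^{t-2}$. The second derivative of $\|g\mathbf 1_B\|^t$ in such a direction is at least $t\|g\mathbf 1_B\|^{t-2}$. Hence $\Phi_B$ is convex, and
$$\Phi_B^0(g)+\tfrac12\|g\mathbf 1_B\|^t\le\Phi_B(g)\le\Phi^0_B(g)+2\|g\mathbf 1_B\|^t. \tag{3.5}$$

(a) The function $\Phi_B$ is nonnegative, even, convex and homogeneous of degree $t$. So $\Phi_B^{1/t}$ is a seminorm. The lower bound follows from (3.5) with $B=U$. The upper bound holds because the coefficients $\hat\kappa^q$ are bounded by a constant.

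(b) In (3.4), keep only the $q$-th term, and only the part of each $\Lambda$ which comes from seed $s$. A node $v$ lies in $q$ independent footprints of $s$ with probability $F_s(v)^q$. Jensen's inequality then gives
$$\Phi_B(g)\ge\lambda_s^q\,\langle F_s^q\mathbf 1_B,g\rangle^t .$$
The claim follows from $\lambda_s^{-q/t}\le n^{2d/t}\le n^{\delta_0}$.

(c) Condition on the seeds and let $g=y-f$. Its coordinates are independent and have mean zero. Their absolute values and variances are at most $1/\gamma$. Rosenthal's inequality [22] states that independent centered variables $X_v$ satisfy
$$\mathbb E\Big|\sum_v X_v\Big|^t\le C_t\Big(\big(\sum_v\mathbb EX_v^2\big)^{t/2}+\sum_v\mathbb E|X_v|^t\Big).$$
For every $a\in[-1,1]^B$, it gives
$$\mathbb E\langle a,g\rangle^t\le C\big((|B|/\gamma)^{t/2}+|B|\gamma^{1-t}\big)\le C\big((|B|+1/\gamma)/\gamma\big)^{t/2}.$$
The same bound holds for $\mathbb E\|g\mathbf 1_B\|^t$, by averaging over random sign vectors $a$ and using Jensen's inequality. Now (3.4) and (3.5) give
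$$\mathbb E\,\mathcal N(g)^t\le C|\mathcal B|\,n^d\gamma^{-t/2}\le Cn^{r+d+1}\gamma^{-t/2}.$$
Markov's inequality finishes the proof, since $t\delta_0\ge r+d+2$. ∎

The constant $C_0$ is unaffected by increasing $C_2$. By part (a), we may therefore choose $C_2$ so that also
$$\rho\,\mathcal N^*(z-\hat z)\le2\rho\sqrt{n+1/\gamma}\,\sqrt n\,\zeta\le1. \tag{3.6}$$

### 3.4 Algorithm MultiMap

We describe a state by a vector of intensities $\theta$, under which node $v$ fails with probability $\sigma(\theta_v)=1-e^{-\theta_v}$. Let $\Psi(x)=x+e^{-x}$, so that $\Psi'=\sigma$. We cap the intensities at $\Theta$ to limit the influence of false probes. A second vector $\phi$ holds the intensities before capping.

**Algorithm 3** MultiMap

Input: the history, the current probes $\tilde{\mathcal Q}$, and $\gamma$
Output: failure probabilities $\hat f$ and a map $\hat I$

1. Run CoFail and Localize, and form $\mathcal N$.
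2. Set $\tilde y=\mathbf 1_{\tilde{\mathcal Q}}/\gamma$. Over $\theta\in[0,\Theta]^U$ and $\phi\ge\theta$, find $(\hat\theta,\hat\phi)$ which minimizes, up to an additive 1,
$$\sum_{v\in U}\big(\Psi(\theta_v)-\tilde y_v\theta_v\big)+\mathrm{Cost}(\theta,\phi),$$
where $\mathrm{Cost}(\theta,\phi)=\rho\,\mathcal N^*(\phi-\hat z)+\|\phi-\theta\|_1$.
3. Set $\hat f_v=\sigma(\hat\theta_v)$ for $v\in U$, and $\hat f_v=1$ for $v\notin U$.
4. Draw $\tau'$ uniformly from $[\tau,\tau+\eta]$.
5. Return $\hat f$ and $\hat I=\tilde{\mathcal Q}\cup\{v:\hat f_v>\tau'\}$.

**Theorem 3.1.** *Fix $\varepsilon,\delta\in(0,1)$. There is a constant $C$ such that the following holds for every model of Section 2. Let*
$$W=\sum_s\lambda_s\min\Big\{\sum_{v\in V}F(v\mid s),\ \frac{n^\delta}\gamma\Big\}\ \le\ \frac{n^\delta\ell}\gamma .$$
*With probability at least $1-1/n$ over a history of size $(n/\gamma)^C$,* MultiMap *satisfies, against every adversary,*
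$$\mathbb E\sum_{v\in V}(\hat f_v-f_v)^2\le\varepsilon\mu+C(1+W+\beta/\gamma),$$
$$\mathbb E|\hat I\triangle I|\le\mathrm{OPT}+\varepsilon\mu+C(1+W+\beta/\gamma).$$

*Proof.* We first build a feasible solution which is cheap and close to the truth. We then compare the computed solution with it.

*Step 1: a cheap solution.* Call a seed *heavy* if $\lambda_s\ge n^{-2}$ and $\|F_s\|_1\ge C_1n^\delta/\gamma$, where $C_1$ is a large constant. For heavy seeds take $B_s$ from Lemma 3.2. For all other seeds set $B_s=\emptyset$. Let $G_s=F_s\mathbf 1_{U\setminus B_s}$.

The seeds with $\lambda_s<n^{-2}$ contribute at most 1 to $\sum_s\lambda_s\|F_s\|_1$. The other seeds which are not heavy contribute at most $C_1W$. Hence
$$\Gamma:=\sum_s\lambda_s\|G_s\|^2\le3\xi Z+C(1+W). \tag{3.7}$$
For heavy $s$ and $1\le q\le d$, Lemmas 3.2 and 3.3(b) give
$$\rho\,\mathcal N^*(F_s^q\mathbf 1_{B_s})\le C\sqrt{n^{5\delta_0}\|F_s\|_1/\gamma}\le\xi\|F_s\|_1, \tag{3.8}$$
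provided $C_1$ is large enough. For the other seeds the left side is zero.

Let $h(x)=\sum_{q=1}^dx^q/q$, and define
$$\phi^*=\sum_ih(F_{s_i})\mathbf 1_{B_{s_i}}+\sum_s\lambda_sG_s,\qquad\theta^*=\min\{\phi^*,\Theta\}.$$
Thus we keep the part of each active seed which lies in its region, and replace the remaining parts $G_{s_i}$ by their expected sum. The pair $(\theta^*,\phi^*)$ is feasible, and it depends on the current state only through the seeds. We have
$$\phi^*-z=\sum_ih(F_{s_i})\mathbf 1_{B_{s_i}}-\sum_s\lambda_sF_s\mathbf 1_{B_s}.$$
So (2.1), (3.6) and (3.8) imply
$$\mathbb E\,\rho\,\mathcal N^*(\phi^*-\hat z)\le(H+1)\xi Z+1. \tag{3.9}$$
Since $h(x)\le Hx$, the variable $\phi_v^*$ has mean at most $Hz_v$ and variance at most $H^2z_v$. Using $\phi_v^*-\theta_v^*\le(\phi_v^*)^2/\Theta$ and $z_v\le L$, we get
$$\mathbb E\|\phi^*-\theta^*\|_1\le H^2(1+L)Z/\Theta. \tag{3.10}$$

*Step 2: this solution is close to the truth.* Let $\phi^\circ=\sum_ih(F_{s_i})$. We pass from $f$ to $\sigma(\theta^*)$ in three stages.

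First, $e^{-h(x)}\ge1-x$ on $[0,1]$, and $h'(x)=(1-x^d)/(1-x)$. So the derivative of $e^{-h(x)}-(1-x)$ is at most $x^d$, and
$$0\le e^{-h(x)}-(1-x)\le\frac{x^{d+1}}{d+1}\le\xi x .$$
Comparing the two products factor by factor gives $|f_v-\sigma(\phi^\circ_v)|\le\xi\sum_iF_{s_i}(v)$. This difference is also at most 1. Hence $\mathbb E\|f-\sigma(\phi^\circ)\|^2\le\xi Z$.

Second, write $\phi^\circ-\phi^*=a+a'$, where
$$a=\sum_i\big(h(G_{s_i})-G_{s_i}\big),\qquad a'=\sum_iG_{s_i}-\sum_s\lambda_sG_s .$$
We have $0\le h(x)-x\le(H-1)x^2$. On $[0,\infty)$, the function $\sigma$ is 1-Lipschitz with values in $[0,1]$. Therefore
$$(\sigma(\phi_v^\circ)-\sigma(\phi^*_v))^2\le\min\{1,a_v+|a'_v|\}^2\le2a_v+2(a_v')^2 .$$
By (2.1), $\mathbb E\|\sigma(\phi^\circ)-\sigma(\phi^*)\|^2\le2H\Gamma$.

Third, capping changes $\sigma$ by at most $e^{-\Theta}\le\sqrt\xi$. It does so only where $\phi^*_v>\Theta\ge1$, and the expected number of such nodes is at most $HZ$. Hence $\mathbb E\|\sigma(\phi^*)-\sigma(\theta^*)\|^2\le\xi HZ$.

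Let $w=f-\sigma(\theta^*)$. The three bounds, (3.7) and Lemma 3.1(b) give
$$\mathbb E\|w\|^2\le O(L^2\xi)\,\mu+C(1+W). \tag{3.11}$$

*Step 3: the computed solution is close as well.* Let $u=\sigma(\hat\theta)-\sigma(\theta^*)$ and $g=y-f$. Since $0\le\sigma'\le1$, all $x,x'\ge0$ satisfy
$$\Psi(x')-\Psi(x)-\sigma(x)(x'-x)=\int_x^{x'}\big(\sigma(c)-\sigma(x)\big)\,dc\ge\tfrac12\big(\sigma(x')-\sigma(x)\big)^2 .$$
The near-optimality of $(\hat\theta,\hat\phi)$ now gives
$$\tfrac12\|u\|^2\le\big\langle(\tilde y-y)+g+w,\ \hat\theta-\theta^*\big\rangle+\mathrm{Cost}(\theta^*,\phi^*)-\mathrm{Cost}(\hat\theta,\hat\phi)+1. \tag{3.12}$$
We bound the three inner products in turn.

The corruption contributes $\langle\tilde y-y,\hat\theta-\theta^*\rangle\le\Theta|\tilde{\mathcal Q}\triangle\mathcal Q|/\gamma$.

For the noise, assume that $\mathcal N(g)\le\rho$. Since $-1\le g\le y$ coordinatewise,
$$\langle g,\hat\theta-\hat z\rangle=\langle g,\hat\phi-\hat z\rangle-\langle g,\hat\phi-\hat\theta\rangle\le\mathrm{Cost}(\hat\theta,\hat\phi),$$
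$$\langle g,\hat z-\theta^*\rangle\le\rho\,\mathcal N^*(\phi^*-\hat z)+\langle y,\phi^*-\theta^*\rangle .$$

For the approximation error, note that $x\le(1+x)\sigma(x)\le2\Theta\sigma(x)$ on $[0,\Theta]$. Hence
$$|\hat\theta_v-\theta^*_v|\le\max\{\hat\theta_v,\theta^*_v\}\le2\Theta\,(f_v+|w_v|+|u_v|),$$
and so
$$\langle w,\hat\theta-\theta^*\rangle\le2\Theta\|w\|\big(\|f\|+\|w\|+\|u\|\big)\le\tfrac14\|u\|^2+7\Theta^3\|w\|^2+\|f\|^2/\Theta .$$

Substituting into (3.12), on the event $\mathcal N(g)\le\rho$ we have
$$\tfrac14\|u\|^2\le\frac{\Theta|\tilde{\mathcal Q}\triangle\mathcal Q|}\gamma+2\rho\,\mathcal N^*(\phi^*-\hat z)+\langle\mathbf 1+y,\phi^*-\theta^*\rangle+7\Theta^3\|w\|^2+\frac{\|f\|^2}\Theta+1 .$$
The right side is always nonnegative. The complementary event has probability at most $1/n$, and $\|u\|^2\le n$, so it adds at most 1 to $\mathbb E\|u\|^2$.

We now take expectations, using (3.9)–(3.11). Given the seeds, $y_v$ has mean at most 1. Also $\mathbb E\|f\|^2\le\mu$. On $U$ we have $\hat f-f=u-w$. A node outside $U$ contributes $\mathbb E(1-f_v)^2\le3\xi\le6\xi\Pr(v\in I)$. Since $\Theta=\xi^{-1/4}$, we conclude that
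$$\mathcal E:=\mathbb E\sum_{v\in V}(\hat f_v-f_v)^2\le O(L^4\xi^{1/4})\,\mu+C(1+W+\beta/\gamma). \tag{3.13}$$

*Step 4: rounding.* Let $I'=\mathcal Q\cup\{v\in V:f_v>\tau'\}$. This differs from the oracle's map only where $\tau<f_v\le\tau'$. Given the seeds and $\tau'$, such a node adds $(2-\gamma)(f_v-\tau)\le2\eta\le4\eta f_v$ to the expected error. Thus $\mathbb E|I'\triangle I|\le\mathrm{OPT}+4\eta\mu$.

A node of $\hat I\triangle I'$ either lies in $\tilde{\mathcal Q}\triangle\mathcal Q$, or has $\tau'$ between $f_v$ and $\hat f_v$. The second case requires $\max\{f_v,\hat f_v\}\ge1/2$. With $x=|\hat f_v-f_v|$, its probability over $\tau'$ is therefore at most
$$\frac x\eta\cdot2(f_v+x)\le2\eta f_v+\frac{3x^2}{\eta^3}.$$
Summing over the nodes gives
$$\mathbb E|\hat I\triangle I|\le\mathrm{OPT}+6\eta\mu+3\mathcal E/\eta^3+\beta .$$
Finally, choose $\xi$ so small that the coefficient of $\mu$ in (3.13) is at most $\varepsilon\eta^3/6$. Both claims follow, since $6\eta=\varepsilon/2$. ∎

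**Lemma 3.4.** *Algorithm* MultiMap *runs in time $(n/\gamma)^C$.*

*Proof.* CoFail computes at most $(n+1)^t$ averages. Localize minimizes a convex function of a matrix of order at most $n^r$, over an explicitly described bounded convex set. The norm $\mathcal N$ can be evaluated directly in time $n^C$. By Lemma 3.3(a), its unit ball lies between Euclidean balls of radii $(n/\gamma)^{\pm C}$.

A Lipschitz convex function given by an approximate evaluation oracle can be minimized, to any prescribed accuracy and in polynomial time, over a convex body given by a membership oracle and inner and outer balls [11]. This applies to Localize and to the evaluation of $\mathcal N^*$. It then applies to line 2 of MultiMap, where the penalty $\|\phi-\theta\|_1$ confines a minimizer to a box of side $(n/\gamma)^C$. ∎

**Corollary 3.1.** *Fix $\varepsilon,\delta\in(0,1)$. There is a constant $c>0$ such that the following holds for all large $n$. Suppose that $\mathbb E|\mathcal Q|\ge n^\delta\ell$ and $\beta\le c\,\mathbb E|\mathcal Q|$. Then, with time and history size polynomial in $n$, and with probability at least $1-1/n$ over the history,* MultiMap *achieves*
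$$\mathbb E|\hat I\triangle I|\le\mathrm{OPT}+\varepsilon\,\mathbb E|I| .$$
*If also every $F(v\mid s)$ is 0 or 1, then the precision $\mathbb E|\hat I\cap I|/\mathbb E|\hat I|$ and the recall $\mathbb E|\hat I\cap I|/\mathbb E|I|$ are both at least $1-\varepsilon$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon/2$ and $\delta/2$. Since $\mathbb E|\mathcal Q|=\gamma\mu$ and $\ell\ge1$, we have $1+W\le2n^{-\delta/2}\mu$, $\beta/\gamma\le c\mu$ and $\gamma\ge1/n$. This proves the first claim. If $F$ takes only the values 0 and 1, then $\mathrm{OPT}=0$. The false positives and false negatives then total at most $\varepsilon\mu$ in expectation, which gives the second claim. ∎

## 4 Lower Bounds

We now show that both additive terms in our bound are needed. Let $\ell$ be an integer, and take $\ell$ disjoint blocks of $m$ nodes. Each block has one seed, which fails exactly that block. The seeds are equally likely, and $K$ is Poisson with mean $\ell$. The blocks then fail independently, each with probability $a=1-1/e$. We have $\mathrm{OPT}=0$ and $\mu=a\ell m$.

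**Theorem 4.1.** *Let $\gamma\le1/2$. The following hold for every algorithm, even one which knows this model.*

*(a) If $m=\lfloor1/\gamma\rfloor$ and $\beta=0$, then $\mathbb E|\hat I\triangle I|\ge\mu/4\ge\mu/8+\ell/(30\gamma)$.*

*(b) For every $m$, there is an adversary with $\beta=\gamma\mu$ such that $\mathbb E|\hat I\triangle I|\ge\mu/2=\mu/4+\beta/(4\gamma)$.*

*Proof.* (a) A block is failed but has no probe with probability $a(1-\gamma)^m\ge a/4$. It is working with probability $1/e\ge a/4$. These two cases give the same distribution of observations. So each node is misclassified with probability at least $a/4$. The second inequality follows from $m\ge1/(2\gamma)$.

(b) The adversary deletes every probe. Each node is then misclassified with probability at least $1/e\ge a/2$. ∎

Thus, for $\varepsilon\le1/8$, the term $n^\delta\ell/\gamma$ can be improved by at most a factor of order $n^\delta$. Taking $m$ large in (b) makes that term negligible, so the term $\beta/\gamma$ is optimal up to a constant.

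## 5 Related Work

Our work touches on network state inference, on the learning of noisy-OR and mixture models, and on convex methods for denoising. We discuss these in turn.

Adhikari et al. [1] introduced the problem with point probes, using the failure model of Agarwal et al. [2]. Rodríguez et al. [21] added connectivity probes, and gave a hardness result and a greedy MDL heuristic. For epidemics, missing infections have been inferred by MDL [24] and by maximum likelihood, most recently from pooled tests [20]. These works take the generative model as input and optimize a score for the explanation. Theorem 3.1 bounds the error of the map itself, and it does not need the model.

Kearns and Mansour [17] learn restricted two-layer noisy-OR networks. Later algorithms assume a known structure [13], quartets of nodes with a single common parent [16], anchor nodes [12], or random-like weights and rare causes [3]. They recover parameters, which we do not attempt. They also let each cause occur at most once. Our Poisson model agrees with that convention when $F$ takes only the values 0 and 1, but differs from it in general. The logarithms in CoFail are classical for Poisson unions of random sets [19], and their versions of orders two and three are the statistics used in [3].

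With one seed, the probes follow a mixture of product distributions. Feldman et al. [10] and Chen and Moitra [8] learn a mixture of $k$ products in time $n^{O(k^3)}$ and $n^{O(k^2)}$, respectively, for fixed $k$ and accuracy. Diakonikolas and Kane [9] obtain running times polynomial in the number of components for several other latent variable models. With many simultaneous incidents, there is one component for each multiset of seeds. So even a polynomial dependence on the number of components would not give our result.

The conceptually closest work we know is that of Hazan and Ma [14]. They compress data generated by an arbitrary dictionary without recovering it, using a tractable norm of small Rademacher complexity. Their model is linear, their data are fully observed, and their code length grows quadratically with the sparsity. Here the model saturates, even the training data are subsampled, and the number of probes is linear in the number of incidents. Barak et al. [5] recover the dictionary itself, under conditions on the dictionary and the coefficients.

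Several of our tools are borrowed. The use of $t$-th moments to pay only a $t$-th root of the number of components is familiar from clustering [15, 18]. The analysis of a norm penalty through the dual norm of the noise is standard in atomic norm denoising [6, 7]. Our data cost is the matching loss of [4]. Localize combines leverage scores with a variant of the decomposition of a matrix into diagonal and low-rank parts [23].

## 6 Conclusions

When incidents are independent, missing failures can be mapped almost as well as if the model and the active seeds were known. Polynomial time, unlabeled past probes and $n^\delta$ current probes per incident are enough, whatever the failure probabilities are.

Several questions remain open. We do not know whether $n^\delta$ can be replaced by a power of $\log n$ in polynomial time, or whether the exponent of the running time can be made independent of $\varepsilon$. Our proof does not cover dependent incidents, general noisy-OR networks in which each seed occurs at most once, or a corrupted history. It would also be valuable to extend the guarantee to connectivity probes.

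## References

[1] B. Adhikari, P. Rangudu, B. A. Prakash, and A. Vullikanti. Near-optimal mapping of network states using probes. In *SDM*, 2018.

[2] P. K. Agarwal, A. Efrat, S. K. Ganjugunte, D. Hay, S. Sankararaman, and G. Zussman. The resilience of WDM networks to probabilistic geographical failures. *IEEE/ACM Trans. Netw.*, 21(5), 2013.

[3] S. Arora, R. Ge, T. Ma, and A. Risteski. Provable learning of noisy-OR networks. In *STOC*, 2017.

[4] P. Auer, M. Herbster, and M. K. Warmuth. Exponentially many local minima for single neurons. In *NIPS*, 1995.

[5] B. Barak, J. A. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. In *STOC*, 2015.

[6] B. N. Bhaskar, G. Tang, and B. Recht. Atomic norm denoising with applications to line spectral estimation. *IEEE Trans. Signal Process.*, 61(23), 2013.

[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12, 2012.

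[8] S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

[9] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[10] J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM J. Comput.*, 37(5), 2008.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 4. Springer, 1988.

[12] Y. Halpern, S. Horng, and D. Sontag. Anchored discrete factor analysis. arXiv:1511.03299.

[13] Y. Halpern and D. Sontag. Unsupervised learning of noisy-or Bayesian networks. In *UAI*, 2013.

[14] E. Hazan and T. Ma. A non-generative framework and convex relaxations for unsupervised learning. In *NIPS*, 2016.

[15] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. In *STOC*, 2018.

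[16] Y. Jernite, Y. Halpern, and D. Sontag. Discovering hidden variables in noisy-or networks using quartet tests. In *NIPS*, 2013.

[17] M. Kearns and Y. Mansour. Exact inference of hidden structure from sample data in noisy-OR networks. In *UAI*, 1998.

[18] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

[19] G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.

[20] R. Mishra, A. Adiga, and A. Vullikanti. Reconstructing network outbreaks under group surveillance. arXiv:2602.11419.

[21] A. Rodríguez, B. Adhikari, A. D. González, C. Nicholson, A. Vullikanti, and B. A. Prakash. Mapping network states using connectivity queries. arXiv:2012.03413.

[22] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.

[23] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33(4), 2012.

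[24] S. Sundareisan, J. Vreeken, and B. A. Prakash. Hidden hazards: Finding missing nodes in large graph epidemics. In *SDM*, 2015.
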